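# Outvoting Beta Probabilistic Databases: Tight Bounds on How Belief Updates Forget

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Beta Probabilistic Database (B-PDB) stores two numbers per tuple, read as counts of positive and negative votes, and revises them whenever it observes a query answer. We ask *how many later answers it takes to outvote $M$ earlier ones*. Exact Bayesian conditioning needs about $M$. A B-PDB needs far fewer, because its updates erase votes. We prove that (i) a tuple holding $M$ negative votes and one positive vote can be outvoted by $(1+o(1))\ln^2 M/(2\gamma)$ answers and no fewer, where $\gamma$ is Euler's constant; (ii) a general poll with counts $1\le a\le b/2$ withstands $\Theta(a\log^2(b/a))$ answers; (iii) if each query mentions at most $k$ tuples of an otherwise untrained database, the cost is $\Theta(M/\log M)$ for $k=2$ and $\Theta(M^{1/(k-1)})$ for $k\ge3$; (iv) for every monotone query that depends on at least two tuples, merely sorting a long, truthful log of its answers drives its learned probability to $0$ or to $1$. The proofs rest on an exact entropy identity for belief updates.

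## 1. INTRODUCTION

Probabilistic databases need probabilities, and the evidence for them often concerns query results instead of individual tuples. Meneghetti, Kennedy and Gatterbauer [9] introduced B-PDBs to learn from such evidence. Each tuple carries a Beta distribution, whose parameters $(a,b)$ they interpret as a poll with $a$ votes for the tuple and $b$ against. After an observation, the posterior of each tuple is replaced by the closest Beta distribution. They propose applying this *belief update* incrementally to a stream of answers.

Each update is a best approximation, but the errors of successive updates can compound. In this paper we determine how well the stored polls withstand later evidence.

**Example 1 (Running example)** *A relation* `R(name,emp)` *has two tuples for Ada, $x_1$ and $x_2$. Both have been polled extensively and stand at $(a,b)=(1,10^6)$. One more source now answers "yes" to*

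```
exists(select * from R where name='Ada')
```

*The update moves both tuples to about $(1.17,\ 780{,}000)$. A single answer has erased more than 200,000 votes from each.*

This paper makes the following contributions.

1. **Conservation laws (Section 3).** Every update lowers the entropy of a tuple's log-odds by exactly the relative entropy between the new and the old belief. From this we derive a quantity that is conserved, up to constant factors, along any run of identical answers.

2. **Tight bounds for tuples (Section 4).** Suppose one tuple stands at $(1,M)$ and all others are uniform. The least number of answers that brings its probability to $1/2$ is as follows.

| Tuples per query | Exact conditioning | B-PDB |
|---|---|---|
| $1$ | $M-1$ | $M-1$ |
| $2$ | $M-1$ | $\Theta(M/\log M)$ |
| fixed $k\ge3$ | $M-1$ | $\Theta(M^{1/(k-1)})$ |
| unrestricted | $M-1$ | $(1+o(1))\ln^2M/(2\gamma)$ |

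3. **A dichotomy for queries (Section 5).** Suppose one monotone query is observed repeatedly. If its lineage is a single tuple, the order of the answers is irrelevant. Otherwise, for every prior, $o(M)$ later answers outvote $M$ earlier ones.

## 2. BACKGROUND

### 2.1 Belief Updates

A B-PDB gives each tuple $x_i$ an independent parameter $\theta_i\sim\mathcal Be(a_i,b_i)$, and a possible world contains $x_i$ with probability $\theta_i$. We identify a Boolean query with its lineage $\varphi$, a formula over the tuples. An *answer* is an event $E\in\{\varphi,\neg\varphi\}$ of positive probability, observed in a fresh world.

Let $\psi$ be the digamma function. For one tuple we write

$$N=a+b,\qquad \mu=\frac aN,\qquad c=\frac{ab}N=\mu b,\qquad \lambda=\psi(a)-\psi(b).$$

Here $\mu$ is the tuple's probability and $\lambda=\mathbb E\ln\frac{\theta}{1-\theta}$. We call $c$ the *confidence*. It lies between $\frac12\min(a,b)$ and $\min(a,b)$. The measure $\mathbb P$ treats tuples as independent, with their current probabilities $\mu_i$.

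Given an answer $E$, put $r=\mathbb P[x\mid E]$ and $u=r-\mu$. By [9, Theorem 1], the posterior of $\theta$ is

$$r\,\mathcal Be(a+1,b)+(1-r)\,\mathcal Be(a,b+1)=L(\theta)\,\mathcal Be(a,b),\qquad L(\theta)=\frac r\mu\theta+\frac{1-r}{1-\mu}(1-\theta).$$

The update replaces it by the Beta distribution with the same expectations of $\ln\theta$ and $\ln(1-\theta)$ [9, Equation (20)]. With primes marking updated values,

$$\psi(a')-\psi(N')=\psi(a)-\psi(N)+\frac ua,\qquad \psi(b')-\psi(N')=\psi(b)-\psi(N)-\frac ub.\tag{1}$$

Answers are processed one at a time, and all tuples are updated simultaneously. If $r=\mu$, the tuple is unchanged. If $r=1$ or $r=0$, the update is a *direct vote* and adds one to $a$ or to $b$. Subtracting the two equations gives

$$\delta\stackrel{\text{def}}{=}\lambda'-\lambda=u/c.\tag{2}$$

We use the standard facts that $g(w)=\ln w-\psi(w)$ is decreasing, that $0<g(w)<1/w$, and that $1/w<\psi'(w)<1/w+1/w^2$. In particular,

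$$|\lambda-\ln(a/b)|\le1/c.\tag{3}$$

We write $X\lesssim Y$ for $X=O(Y)$, and $X\asymp Y$ when both directions hold.

### 2.2 Exact Conditioning

Our benchmark conditions the joint distribution of $\boldsymbol\theta$ on each answer and never projects. Its result does not depend on the order of the answers.

The likelihood of $T$ answers is a nonnegative combination of the functions $\theta^j(1-\theta)^{T-j}$. A tuple that starts at $(a,b)$ therefore ends as a mixture of the distributions $\mathcal Be(a+j,b+T-j)$. Its probability cannot reach $1/2$ unless $T\ge b-a$.

Similarly, for a nonconstant $\varphi$ the prior of $\mathbb P[\varphi\mid\boldsymbol\theta]$ has support $[0,1]$. After $M$ negative and $T$ positive answers, its posterior concentrates at $T/(M+T)$ as $M\to\infty$.

## 3. WHAT BELIEF UPDATES CONSERVE

### 3.1 One Tuple

Every informative answer other than a direct vote erases votes.

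**Lemma 1** *If $\mu<r<1$, then $a<a'<a+1$ and $b'<b$. Symmetrically, if $0<r<\mu$, then $b<b'<b+1$ and $a'<a$.*

Proof. The difference $\mathcal Be(a',b')-L\cdot\mathcal Be(a,b)$ is orthogonal to $1$, $\ln\theta$ and $\ln(1-\theta)$. Since $\ln(1-\theta)$ is a strictly concave function of $\ln\theta$, any set of at most two points is the set of sign changes of some combination of these three functions. So the difference has at least three zeros in $(0,1)$.

Put $\alpha=a'-a$ and $\beta=b'-b$. By Rolle's theorem, the derivative of $\alpha\ln\theta+\beta\ln(1-\theta)-\ln L$ vanishes twice. Multiplying it by $\theta(1-\theta)$, we see that

$$\alpha+(1-\alpha-\beta)\theta=\frac{r\theta}{\mu L(\theta)}$$

has two solutions in $(0,1)$. For $\mu<r<1$, the right side is strictly concave and increases from $0$ to $1$. The line on the left therefore lies above it at both endpoints, so $\alpha>0$ and $\beta<0$. The line also has positive slope and is below $1$ at the two solutions, so $\alpha<1$. □

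Thus $N$ can decrease. The quantity that is monotone is the differential entropy of the log-odds $\ln\frac\theta{1-\theta}$. The log-odds has density $\theta^a(1-\theta)^b/B(a,b)$, so its entropy is

$$S=\ln B(a,b)-a\,\mathbb E\ln\theta-b\,\mathbb E\ln(1-\theta).$$

**Theorem 1** *Every belief update satisfies $S-S'=\mathsf{KL}\big(\mathcal Be(a',b')\,\|\,\mathcal Be(a,b)\big)$.*

Proof. Computed in the log-odds coordinate, the relative entropy is
$$-S'+\ln B(a,b)-a\,\mathbb E'\ln\theta-b\,\mathbb E'\ln(1-\theta).$$
By (1), replacing $\mathbb E'$ with $\mathbb E$ changes this by $a(u/a)-b(u/b)=0$. □

The entropy equals $-\frac12\ln c$ up to a bounded term, and the relative entropy is about $u^2/(2c)$. The identity therefore gives estimates whose errors stay bounded however long the stream is.

**Lemma 2** *Let a tuple start with $c_0\ge\kappa>0$ and undergo updates with arbitrary $r_0,r_1,\ldots\in[0,1]$. Then, with constants depending only on $\kappa$:*

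1. $c_t\asymp c_0+\sum_{s<t}u_s^2$;
2. $\sum_s\delta_s^2\lesssim1/c_0$;
3. $\ln(c_t/c_0)=\sum_{s<t}u_s^2/c_s+O(1)$.

Proof. See Appendix B. □

We will use three consequences without comment: $c_t\gtrsim1$; $|\delta_t|\lesssim1$; and, by (3), $\mu\asymp e^\lambda$ whenever $\lambda$ is bounded above.

### 3.2 One Query

Let $\varphi$ be monotone and depend on exactly the tuples $x_1,\dots,x_n$, where $n\ge1$. Let $F(\mathbf z)$ be its probability when each $\mu_i$ has log-odds $z_i$. Let $I_i$ be the probability that $x_i$ is *pivotal*, meaning that flipping it changes $\varphi$. Define

$$v_i(\mathbf z)=\partial_i\ln F=\frac{\mu_i(1-\mu_i)I_i}{F}.$$

A positive answer has $u_i=v_i$, and a negative answer has $u_i=-v_iF/(1-F)$. The Efron–Stein inequality [2] states here that $F(1-F)\le\sum_i\mu_i(1-\mu_i)I_i$, that is,

$$\sum_iv_i\ge1-F.\tag{4}$$

For any possible event $E$, we have $\partial_j\ln\mathbb P[E]=\mathbb P[x_j\mid E]-\mu_j$. Since $I_i$ does not depend on $z_i$, it follows that

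$$|\partial_j\ln F|\le 1,\qquad|\partial_j\ln(1-F)|\le1,\qquad|\partial_j\ln v_i|\le2.\tag{5}$$

By (3) and (5), evaluating $F$, $1-F$ or $v_i$ at $\boldsymbol\lambda$ instead of at the current log-odds $\mathbf z$ changes it by a bounded factor.

**Theorem 2** *Let $f_t$ be the probability of $\varphi$ after $t$ consecutive positive answers, starting from confidences $c_i(0)\ge\kappa$. Then, with constants depending only on $n$ and $\kappa$,*

$$\frac{f_t}{f_0}\asymp\prod_{i=1}^n\frac{c_i(t)}{c_i(0)}.$$

*The same holds for $(1-f_t)/(1-f_0)$ along consecutive negative answers.*

Proof. Consider one positive answer. For some $\boldsymbol\zeta$ between $\boldsymbol\lambda$ and $\boldsymbol\lambda'$,

$$\ln F(\boldsymbol\lambda')-\ln F(\boldsymbol\lambda)=\sum_iv_i(\boldsymbol\zeta)\,\delta_i.\tag{6}$$

By (2) and (3), $|\zeta_j-z_j|\le2/c_j$. On the segment from $\mathbf z$ to $\boldsymbol\zeta$, (5) gives $|\partial_jv_i|=|\partial_iv_j|\le2v_j\lesssim u_j$. Hence $|v_i(\boldsymbol\zeta)-u_i|\lesssim\sum_j\delta_j$, and (6) equals

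$$\sum_iu_i^2/c_i+O\Big(\sum_i\delta_i^2\Big).$$

Sum over the run, apply parts 2 and 3 of Lemma 2, and use $f\asymp F(\boldsymbol\lambda)$. For negative answers, swap each $a_i$ with $b_i$ and replace $\varphi$ by its monotone dual $\neg\varphi(\neg x_1,\dots,\neg x_n)$. □

Each confidence can grow linearly in $t$, so the probability of the query can grow like $t^n$.

## 4. OUTVOTING A TUPLE

### 4.1 Unrestricted Queries

**Definition 1** *For $a<b$, let $W(a,b)$ be the least number of updates, with arbitrary $r\in[0,1]$, that take a tuple from $(a,b)$ to probability at least $1/2$.*

Lower bounds on $W$ hold for all databases and all queries. They also hold for calls to the batch update of [9, Algorithm 1], which applies (1) with an averaged $r$. Conversely, let $\chi$ be a formula over other tuples, with probability $p$. A positive answer to $x\vee\chi$ gives

$$r=\frac\mu{\mu+(1-\mu)p},\qquad u=r(1-\mu)(1-p).\tag{7}$$

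So every $r\in(\mu,1)$ arises from a query answer in a suitable database.

**Theorem 3**

1. *Uniformly over $1\le a\le b/2$, we have $W(a,b)\asymp a\ln^2(b/a)$.*
2. *For fixed $a>0$ and $b\to\infty$,*
$$W(a,b)=(1+o(1))\,\frac{\ln^2b}{2(\ln a-\psi(a))}.$$

Proof. Write $(a_0,b_0)$ for the initial state and put $\ell=-\lambda_0$. The target is reached exactly when $\lambda\ge0$.

*Part 1.* Here $\ln(b_0/a_0)\le\ell\le\ln(b_0/a_0)+1$. If $T$ updates suffice, Cauchy–Schwarz and Lemma 2 give $\ell^2\le T\sum_s\delta_s^2\lesssim T/a_0$.

For the upper bound, take $u=\delta c$ at every step, with $\delta=\eta/(a_0\ell)$ for a small absolute constant $\eta$. This takes at most $2\ell/\delta\lesssim a_0\ell^2$ steps, provided that always $u\le1-\mu$. Lemma 2 gives $c_t\le C(a_0+\sum_{s<t}u_s^2)$ for an absolute $C$. While the sum is at most $a_0$, we have $u\le2C\eta/\ell\le1/2$. All such steps together contribute at most $8C^2\eta a_0\le a_0$ to the sum. By induction, every step is admissible.

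*Part 2.* Constants may now depend on $a_0$, and $\ell=\ln b_0+O(1)$. Put $g_0=g(a_0)$ and define

$$D=\psi(N)-\psi(b),\qquad J=\ln D-\lambda,\qquad\Lambda(\delta)=\delta-\ln(1+\delta).$$

The bounds on $\psi'$ give $a/N\le D\le(a/b)(1+1/b)$. Also $1/b=\mu/c\lesssim\mu$. So, whenever $\mu\le1/2$,

$$J=g(a)+O(\mu),\qquad 1-O(\mu)\le\frac c{bD}\le1.\tag{8}$$

By (1), $D'=D+u/b$. Hence $J'-J=\ln\big(1+\delta\frac c{bD}\big)-\delta$, and

$$\Lambda(\delta)\le J-J'\le\Lambda(\delta)+O(\delta\mu)\qquad\text{for }\delta\ge0.\tag{9}$$

For $\delta<0$ we have $J'-J\le|\delta|\le\mu/c\lesssim\mu$.

For the lower bound, we may assume that $T\le\ell^3$ updates reach the target. Let $t$ be the first time at which $\mu\ge\ell^{-4}$. Steps are bounded, so $\mu_t\lesssim\ell^{-4}$, and $J_t\ge-o(1)$ by (8). The negative steps before $t$ raise $J$ by $o(1)$ in total. The positive steps before $t$ therefore satisfy

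$$\sum\Lambda(\delta_s)\le g_0+o(1),\qquad\sum\delta_s\ge\ell-O(\ln\ell).$$

For $0<\xi<1$, maximizing over $\delta$ gives $\xi\delta-\Lambda(\delta)\le\Lambda(-\xi)$. Sum this with $\xi=2g_0/\ell$ to get

$$g_0-o(1)\le T\Lambda(-\xi)=(1+o(1))\,2g_0^2T/\ell^2,$$

which is the claimed lower bound.

For the upper bound, fix $\varepsilon\in(0,1)$ and a small constant $\mu_*>0$. Until $\mu\ge\mu_*$, take steps

$$\delta_s=(1+o(1))\,2(1-\varepsilon)g_0/\ell,$$

where any uniform $o(1)$ is allowed. Throughout this phase,

$$\sum_{s<t}\Lambda(\delta_s)\le\tfrac12\sum_{s<t}\delta_s^2\le(1-\varepsilon)g_0+o(1),\qquad\sum_{s<t}\delta_s\mu_s\lesssim\sum_{s<t}\delta_se^{\lambda_s}\le e^{\lambda_t}\lesssim\mu_*.$$

If $\mu_*$ is small enough and $b_0$ is large, (8) and (9) give $g(a_t)\ge\varepsilon g_0/2$. So $c_t\le a_t\le2/(\varepsilon g_0)$, and the next step has $u=\delta_tc_t=o(1)$ and is admissible.

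The phase takes $(1+o(1))\ell^2/(2(1-\varepsilon)g_0)$ steps. At its end, $b=c/\mu$ is bounded in terms of $\varepsilon$ and $a_0$, and $\lceil b\rceil$ direct votes reach the target. Finally let $\varepsilon\to0$. □

A poll's resistance is thus linear in its minority and only polylogarithmic in its majority.

**Example 1 (continued)** *Let both tuples start at $(1,M)$, with $M\to\infty$. The positive answer has $\delta\to1/2$. Since $g(1)=\gamma$, Equations (8) and (9) give $g(a')\to\gamma-\Lambda(1/2)\approx0.483$, so $a'\approx1.17$. Also $D'/D\to3/2$, so $b'\sim\frac23a'M\approx0.78M$.*

### 4.2 Small Queries in an Untrained Database

The strategy above needs rare events $\chi$. We now charge for the answers that create them.

**Definition 2** *Let $x$ start at $(1,M)$, and let arbitrarily many other tuples, the* helpers*, start at $(1,1)$. Then $W_k(M)$ is the least number of answers, each to a Boolean formula over at most $k$ tuples, that bring the probability of $x$ to at least $1/2$.*

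**Theorem 4** *We have $W_1(M)=M-1$ and*

$$W_2(M)\asymp\frac M{\ln M},\qquad W_k(M)\asymp M^{1/(k-1)}\ \ (k\ge3\text{ fixed}),\qquad W_\infty(M)=(1+o(1))\frac{\ln^2M}{2\gamma}.$$

*All upper bounds use only monotone read-once queries. The last uses $O(\log M)$ tuples per query.*

Proof. The case $k=1$ is immediate. Quantities without a helper index refer to $x$.

*Unrestricted size.* By Theorem 3, it suffices to implement the strategy from its Part 2. The maps $\chi\mapsto y\wedge\chi$ and $\chi\mapsto y\vee\chi$, for a fresh helper $y$, send $p$ to $p/2$ and $(1+p)/2$. So every $d$-bit number in $(0,1)$ is the probability of a monotone read-once formula over at most $d$ fresh helpers.

In that strategy $r\le1/2$, so (7) gives $p\ge\mu\gtrsim1/M$ and $1-p\ge u\gtrsim1/\ln M$. Rounding $p$ to $2\lceil\log_2M\rceil$ bits changes $u$ by a factor $1+o(1)$, which the strategy allows.

*Lower bounds for fixed $k\ge2$.* Suppose that $\mu$ first reaches $1/2$ after $T$ answers. Up to then, $\ln b=\ln c-\lambda+O(1)$. By (2) and Lemma 2, there is a constant $C_0$ with

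$$\ln\frac M{b_t}\le C_0+\sum_{s<t}\frac{u_s(1-u_s)}{c_s}\le C_0+\sum_{s<t}\frac1{b_s}\Big(1+\frac{r_s(1-r_s)}{\mu_s}\Big).$$

The second step uses $c=\mu b$ and $u(1-u)=u\mu+u(1-r)\le\mu+r(1-r)$.

Lemma 1 gives $b_T\le a_T\le1+T$. So either $T\gtrsim M$, or there is a first time at which $b_t<e^{-C_0-1}M$. In both cases,

$$M\lesssim T+\sum_{s<T}\frac{r_s(1-r_s)}{\mu_s}.\tag{10}$$

We charge each term to a helper. Terms with $r\in\{0,\mu,1\}$ are at most $1$. Any other answer $E$ mentions $x$ and between $1$ and $k-1$ helpers. Among the assignments to these helpers that satisfy $E$ when $x$ is false, let $\omega$ be the most probable, and let $\pi$ be its probability. Then

$$(1-\mu)\pi\le(1-r)\,\mathbb P[E]\le2^{k-1}(1-\mu)\pi.$$

The left inequality gives $r/\mu\le1/\mathbb P[E]\le2(1-r)/\pi$. The right one gives $1-r\le2^{k-1}\mathbb P[\omega\mid E]$.

Let $j$ be the helper whose value in $\omega$ is least probable, and let $\pi_j$ be the probability of that value. Then $\pi\ge\pi_j^{k-1}$ and $\mathbb P[\omega\mid E]\le\pi_j+|u_j|$. Therefore

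$$\frac{r(1-r)}\mu\le\frac{2(1-r)^2}\pi\lesssim\pi_j^{3-k}+\frac{u_j^2}{\pi_j^{k-1}}.\tag{11}$$

Let $T_j\le T$ count the answers that mention $j$, so that $\sum_jT_j\le kT$. Lemma 1 gives $N_j\le2+T_j$. Hence $\pi_j\ge c_j/N_j\gtrsim c_j/T_j\gtrsim1/T$. The first terms in (11) thus sum to $O(T^{\max(1,k-2)})$. The second terms sum to at most a constant times

$$\sum_jT_j^{k-1}\sum_{s<T}\frac{u_j(s)^2}{c_j(s)^{k-1}}.$$

By Lemma 2, the inner sum is $O(1)$ for $k\ge3$ and $O(\ln(2+T))$ for $k=2$. So (10) yields $M\lesssim T^{k-1}$ and $M\lesssim T\ln(2+T)$, respectively.

*Upper bound for $k\ge3$.* While $\mu\le2^{-k}/k$, repeat the following round.

1. Let $m\ge2$ be the largest integer with $m^{k-1}\le1/(2k\mu)$.
2. Use negative direct votes to bring fresh helpers $y_1,\dots,y_{k-1}$ to probability $1/m$.
3. Answer "yes" to $x\vee(y_1\wedge\dots\wedge y_{k-1})$.

In (7) we have $2k\mu\le p\le\min(1/2,\,2^kk\mu)$, so $1\lesssim u\le1/(2k)$. After $t$ rounds, Lemma 2 gives $c_t\asymp1+t$ and

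$$\lambda_t-\lambda_0\ge2k\sum_{s<t}u_s^2/c_s=2k\ln(1+t)-O(1).$$

Thus $\mu_t\gtrsim(1+t)^{2k}/M$. Round $t$ costs $O(m)=O(M^{1/(k-1)}(1+t)^{-2})$ answers, which sums to $O(M^{1/(k-1)})$. There are $O(M^{1/(2k)})$ rounds. After them $b=c/\mu\lesssim M^{1/(2k)}$, and we finish with direct votes.

*Upper bound for $k=2$.* Choose a large constant $C$ and then a much larger constant $\ell_*$. Implied constants in the analysis of a stage depend on neither. We maintain the invariant $\sum u^2\le1$ for $x$, so that $c\asymp1$.

While $\ell=-\lambda\ge\ell_*$, run a stage. Put $m=\lceil Ce^\ell/\ell\rceil$ and bring a fresh helper $y$ to $(1,m)$ by direct votes. Then answer "yes" to $x\vee y$ until $\lambda$ has risen by at least $1$.

During the stage $\mu\asymp e^{-\ell}$. Let $f_t=\mathbb P[x\vee y]$ after $t$ of these positive answers. Then $f_0\asymp1/m$, and Theorem 2 gives $f_t\asymp c_y(t)/m\lesssim(1+t)/m$. So $f_t\le1/2$ for $t\le\eta m$, where $\eta>0$ is absolute. In this range, (4) and Lemma 2 give $c+c_y\gtrsim1+t$, and hence $c_y\asymp1+t$. Consequently

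$$\delta_t\asymp u_t=\frac{\mu_t(1-f_t)}{f_t}\asymp\frac C{\ell(1+t)}.$$

Over $\eta m$ steps, $\lambda$ would rise by at least a constant times $C$. For large $C$, the stage therefore ends within $\eta m$ steps. It adds $O(C^2/\ell^2)$ to $\sum u^2$.

The values of $\ell$ in different stages are at least $1$ apart. So $\sum u^2\lesssim C^2/\ell_*$ overall, which preserves the invariant step by step. The total cost is $O(\sum e^\ell/\ell)=O(M/\ln M)$. At the end $b=c/\mu=O(1)$, and we finish with direct votes. □

## 5. OUTVOTING A QUERY

So far the queries were chosen adaptively. We now fix one query and one prior, and use no helpers.

**Definition 3** *Fix a monotone $\varphi$ that depends on exactly $n\ge1$ tuples, a B-PDB, and a threshold $p\in(0,1)$. After $M$ negative answers to $\varphi$, let $T(M)$ be the least number of positive answers that bring $\mathbb P[\varphi]$ to at least $p$.*

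Exact conditioning gives $T(M)\sim pM/(1-p)$. In this section, constants may depend on $\varphi$, the prior and $p$, and $M$ is large.

**Theorem 5 (Dichotomy)** *If $n=1$, then $T(M)\sim pM/(1-p)$. If $n\ge2$, then*

$$M^{1/n}\lesssim T(M)\lesssim M/\sqrt{\ln M}.$$

*Moreover:*

1. *If no single tuple satisfies $\varphi$, then $T(M)\lesssim M^{1-\varepsilon}$ for some $\varepsilon>0$. This covers every self-join-free conjunctive query with at least two atoms, on every database that satisfies it.*
2. *If the symmetries of $\varphi$ act transitively on its tuples and the priors are equal, then $T(M)\asymp M^{1/n}$.*

We first describe the state after the negative answers. A *witness* is a minimal set of tuples that satisfies $\varphi$.

**Lemma 3** *After $M\ge1$ negative answers, $\mathbb P[\varphi]\asymp1/M$ and all $c_i\asymp1$. There is an $\varepsilon>0$ such that $b_i\lesssim M^{1-\varepsilon}$ whenever $\{x_i\}$ is not a witness.*

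Proof. Theorem 2 bounds $\prod_ic_i$, so each $c_i\asymp1$. Each $\lambda_i$ decreases. Hence $1-\mu_i\asymp1$, $\mathbb P[\neg\varphi]\asymp1$, and $\mu_i\asymp o_i\stackrel{\text{def}}{=}e^{\lambda_i}$. Write $o_A=\prod_{i\in A}o_i$, and let $A$ range over witnesses.

If $x_i$ is present and pivotal, the world includes a witness containing $x_i$. Conversely, every tuple of $A$ is pivotal in the world $A$. Therefore

$$-\delta_i\asymp\mu_iI_i\asymp\sum_{A\ni i}o_A.\tag{12}$$

Let $Z=\sum_Ao_A\asymp\mathbb P[\varphi]$. Steps are bounded, so $Z'\asymp Z$ and
$$Z-Z'\asymp\sum_Ao_A\sum_{i\in A}|\delta_i|\asymp Z^2.$$
Thus $1/Z$ grows by $\Theta(1)$ per answer, and $\mathbb P[\varphi]\asymp1/M$.

Now suppose $\{x_i\}$ is not a witness. Put $Y=1/o_i\asymp b_i$ and $Q=\sum_{A\ni i}o_{A\setminus\{i\}}$. By (12), $\ln(Y'/Y)\asymp Q/Y$, and so $Y'-Y\asymp Q$. Each set $A\setminus\{i\}$ contains some $j$, and $|\delta_j|\gtrsim o_A$. Hence

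$$Q-Q'\gtrsim\sum_{A\ni i}o_{A\setminus\{i\}}\,o_A\asymp Q^2/Y.$$

It follows that $\ln(Q/Q')\ge\eta\ln(Y'/Y)$ for a constant $\eta>0$, and so $Q\lesssim Y^{-\eta}$ throughout. Then $Y^{1+\eta}$ grows by $O(1)$ per answer, which gives $b_i\lesssim M^{1/(1+\eta)}$. □

Proof of Theorem 5. For $n=1$ all answers are direct votes. Let $n\ge2$, put $T=T(M)$, and let $t$ count the positive answers. By Lemma 3 and Theorem 2,

$$f_t\asymp\frac1M\prod_ic_i(t).\tag{13}$$

Before time $T$, (4) gives $\sum_iu_i\ge1-p$. So Lemma 2 gives $\max_ic_i(t)\asymp1+t$ for $t\le T$. Hence $T$ is finite, and

$$M\asymp\prod_ic_i(T)\lesssim T^n.$$

This is the lower bound. In the symmetric case all $c_i$ remain equal, so $M\asymp T^n$.

Let $x$ be a tuple with $c_x(T)\asymp T$. By Lemma 1, positive answers never increase $b_x$, and $c_x\le b_x$. If $\{x\}$ is not a witness, Lemma 3 gives $T\lesssim M^{1-\varepsilon}$. This proves item 1, and it proves the general upper bound in this case.

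Otherwise $\varphi=x\vee\chi$, where $\chi$ depends on exactly the other $n-1$ tuples. Put $R=M/T$. Then $\prod_{i\ne x}c_i(T)\asymp R$. By Lemma 2 and (13), for $t\le T$,

$$c_i(t)\lesssim R\quad(i\ne x),\qquad f_t\lesssim R(1+t)/M.$$

Let $F^\chi$ and $v_i^\chi$ be the functions of Section 3.2 for $\chi$, and put $G=F^\chi(\boldsymbol\lambda)\asymp\mathbb P[\chi]$. Negative answers to $\varphi$ update the tuples of $\chi$ exactly as negative answers to $\chi$ would. So $G_0\asymp1/M$ by Lemma 3.

For $t<T$ and $i\ne x$ we have $u_i=(1-\mu_x)\,\mathbb P[\chi]\,v_i^\chi/f_t$. Both $1-\mu_x$ and $\sum_iv_i^\chi$ are at least $1-p$. Applying (5) and (6) to $F^\chi$ gives

$$\ln\frac{G_{t+1}}{G_t}\gtrsim\sum_{i\ne x}\frac{v_i^\chi u_i}{c_i}\gtrsim\frac{G_t}{Rf_t}\gtrsim\frac{G_tM}{R^2(1+t)}.$$

The left side is bounded, so $1/G_t-1/G_{t+1}\gtrsim M/(R^2(1+t))$. Summing over $t<T$ yields $M\gtrsim M\ln T/R^2$. Since $\ln T\gtrsim\ln M$, we conclude that $R\gtrsim\sqrt{\ln M}$. □

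**Corollary 1 (The last answers win)** *Let $n\ge2$ and $\tau\in(0,1)$. Consider logs of answers to $\varphi$ whose length tends to infinity and whose fraction of positive answers tends to $\tau$. If the negative answers are processed first, the final value of $\mathbb P[\varphi]$ tends to $1$. If the positive answers are processed first, it tends to $0$.*

Proof. Take the first order and any $p<1$. Since $T(M)=o(M)$, the threshold $p$ is reached on every long enough log. From then on, $1-F(\boldsymbol\lambda)$ only decreases. It is within a constant factor of $\mathbb P[\neg\varphi]$, and this factor does not depend on $p$. So the final value of $\mathbb P[\neg\varphi]$ is $O(1-p)$. Let $p\to1$. The second order follows by duality. □

**Example 1 (continued)** *Suppose Ada has $n\ge2$ candidate employers with equal priors. After $M$ negative answers to the query, $\Theta(M^{1/n})$ positive answers raise its probability to $0.99$. If honest sources say "yes" 1% of the time, a long enough log that is sorted by answer convinces the database that Ada was employed.*

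For joins, a more careful choice of Beta approximation would not remove the effect.

**Proposition 1** *Consider any update rule $(a,b,r)\mapsto(a',b')$ with the following properties.*

1. *It maps $(a,b,1)$ to $(a+1,b)$.*
2. *It satisfies $N'\le N+o(1)$, uniformly in $(a,b)$, as the likelihood ratio $\frac{r(1-\mu)}{(1-r)\mu}$ tends to $1$.*
3. *From some pair of equal priors, repeated negative answers drive $\mathbb P[x_1\wedge x_2]$ to $0$.*

*Then $T(M)=o(M)$ for $x_1\wedge x_2$ with these priors.*

Proof. The two tuples stay in the same state, so $\mu\to0$. A negative answer has likelihood ratio $1-\mu\to1$, so $N=o(M)$ after $M$ of them. Every positive answer has $r=1$, so $O(1+N)$ of them reach the threshold. □

## 6. RELATED WORK

B-PDBs and the update (1) come from [9], and the journal version [10] also treats disjoint-independent databases. Dylla and Theobald [5] learn tuple probabilities by optimizing over a fixed set of labeled answers, where order plays no role.

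Projecting the posterior after each observation is known as assumed density filtering. Beta and Dirichlet versions were studied by Bernardo and Girón [1] and by Spiegelhalter and Lauritzen [16]. Dependence on order is well known, and it motivated Minka's expectation propagation [11].

The closest analysis is that of Hjort and Titterington [7]. For moment matching they derive, informally, the large-sample expansion $N'-N\approx1-r(1-r)/(\mu(1-\mu))$, which already shows that votes can be lost. They argue that (1) agrees with moment matching to leading order, and that both give the correct asymptotic variance for one mixture weight under i.i.d. data. Our estimates are uniform over all streams and determine the worst-case cumulative loss. We know of no earlier bounds of the kind in Theorems 3–5. The quasi-Bayes rule of Smith and Makov [14] adds $(r,1-r)$ to $(a,b)$ and never erases votes. It violates property 2 of Proposition 1 and is overconfident [7].

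Guarantees for approximate filtering rely on conditions absent here. Boyen and Koller [3] need a hidden state that mixes over time. Ohn [12] needs the approximation to track the exact posterior, and excludes adversarial outcomes. Sanati et al. [13] give a general definition of forgetting, under which exact Bayesian learners do not forget and approximate ones may.

Several of our tools are borrowed. Counting sign changes, as in Lemma 1, is classical for Chebyshev systems [8]. Appendix B uses the Pythagorean property of relative entropy [4]. Part 3 of Lemma 2 is analogous to the log-determinant potential of online Newton methods [6]. The dynamics (12) resemble gradient descent on an exponential loss [15].

## 7. CONCLUSIONS AND FUTURE WORK

The parameters of a B-PDB behave as vote counts only while the evidence consists of direct votes. With general query answers, $M$ unanimous votes can be overturned by about $\ln^2M/(2\gamma)$ answers, and queries over three tuples already bring the cost down to $\Theta(\sqrt M)$. These are worst-case statements. They concern streams that are sorted, bursty or open to manipulation, and they make no claim about randomly ordered data.

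Our bounds for tuples are tight. For a fixed query without symmetry, Theorem 5 settles whether $T(M)$ is linear but leaves its exact growth open. It would also be useful to extend the bounds to Dirichlet priors.

## APPENDIX

## A. NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $a,b,N$ | Positive, negative and total votes |
| $\mu,r$ | Tuple probability, before and given the answer |
| $u$ | $r-\mu$ |
| $c$ | Confidence $ab/N$ |
| $\lambda,\delta$ | Expected log-odds and its increment $u/c$ |
| $S$ | Entropy of the log-odds |
| $g(w)$ | $\ln w-\psi(w)$ |
| $W,W_k$ | Cost of outvoting a tuple |
| $T(M)$ | Cost of outvoting a query |

## B. PROOFS

Proof of Lemma 2. We estimate both sides of Theorem 1 and then sum.

*Entropy.* Write $S=\sigma(a)+\sigma(b)-\sigma(N)$, where $\sigma(w)=\ln\Gamma(w)-w\psi(w)+w$. We have $\sigma'(w)=1-w\psi'(w)<0$, and $\sigma(w)\to\infty$ as $w\to0$. By Stirling's formula, $\sigma(w)+\frac12\ln w$ is bounded on each interval $[w_0,\infty)$ with $w_0>0$. Hence

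$$S=-\tfrac12\ln c+O(1)\tag{14}$$

on any region where $c$ is bounded away from zero. In particular, $S_0$ is bounded above in terms of $\kappa$.

Theorem 1 gives $\sigma(\min(a_t,b_t))\le S_t\le S_0$. So $c_t\ge\kappa'$ for all $t$, where $\kappa'\in(0,1]$ depends only on $\kappa$. Thus (14) holds along the whole sequence.

*Upper bound on one step.* Let $K=S-S'$, the relative entropy in Theorem 1. The log-ratio of the new and old Beta densities is affine in $\ln\theta$ and $\ln(1-\theta)$. It therefore has expectation $K$ under the exact posterior too. Hence

$$K=\mathsf{KL}(\text{posterior}\,\|\,\text{old})-\mathsf{KL}(\text{posterior}\,\|\,\text{new})\le\mathbb E[(1+X)\ln(1+X)],$$

where $X=L(\theta)-1=u(\theta-\mu)/(\mu(1-\mu))$ and $\theta\sim\mathcal Be(a,b)$.

We have $\mathbb EX=0$ and $\mathbb EX^2=u^2/(\mu(1-\mu)(N+1))\le u^2/c$. The kurtosis of $\mathcal Be(a,b)$ is

$$3+\frac{6[(a-b)^2(N+1)-ab(N+2)]}{ab(N+2)(N+3)}\le3+\frac6c,$$

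so $\mathbb E|X|^3\lesssim(u^2/c)^{3/2}$. For $X\ge-1$ we have $(1+X)\ln(1+X)\le X+X^2/2+|X|^3$. Since $|u|\le1$, this gives

$$K\le\frac{u^2}{2c}+O\Big(\frac{u^2}{c^{3/2}}\Big).$$

*Lower bound on one step.* Apply the variational inequality $K\ge\mathbb E'V-\ln\mathbb Ee^V$ [2] to $V=\xi(\ln\frac\theta{1-\theta}-\lambda)$, where $|\xi|<\min(a,b)$. By Taylor's theorem and the monotonicity of $\psi'$,

$$K\ge\frac{\xi u}c-\ln\frac{\Gamma(a+\xi)\Gamma(b-\xi)}{\Gamma(a)\Gamma(b)}+\xi\lambda\ge\frac{\xi u}c-\frac{\xi^2}2\big[\psi'(a-|\xi|)+\psi'(b-|\xi|)\big].$$

For $|\xi|\le\kappa'/2$, the bracket is $O(1/c)$. Taking $\xi$ to be a small constant multiple of $u$ gives $K\gtrsim u^2/c$. When $c\ge2$ we may take $\xi=u$, and the bracket is then $1/c+O(1/c^2)$. Combining these bounds, for all $c\ge\kappa'$,

$$K\asymp\frac{u^2}c,\qquad\Big|2K-\frac{u^2}c\Big|\lesssim\frac{u^2}{c^{3/2}}.\tag{15}$$

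*Summation.* Put $C_t=e^{-2S_t}$. This sequence is nondecreasing, and $C_t\asymp c_t$ by (14). Since $K_t$ is bounded, $C_{t+1}\asymp C_t$ and

$$C_{t+1}-C_t=C_t(e^{2K_t}-1)\asymp u_t^2.$$

Summing proves part 1. For each fixed $q>1$,

$$\sum_t\frac{u_t^2}{c_t^q}\lesssim\sum_t\frac{C_{t+1}-C_t}{C_{t+1}^q}\le\int_{C_0}^\infty\frac{dw}{w^q}\lesssim c_0^{1-q}.$$

The case $q=2$ is part 2. Finally, (14) gives $\ln(c_t/c_0)=2\sum_{s<t}K_s+O(1)$. Part 3 follows from (15) and the case $q=3/2$. □
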